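# MULTIPLIER RULES NEAR A POINT OF NORMAL STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For problems with pseudo-Lipschitzian set-valued data, the Fritz John rule holds at any point where the constraint set is normally stable. We characterize the Banach spaces in which it must then hold at all nearby points. This is the case in every space of density less than the dominating number $\mathfrak d$, but not in $\ell_1(\mathfrak d)$. Whether it is the case in all Asplund spaces is independent of ZFC. We also construct, in ZFC, a closed subset of an Asplund space which is sequentially normally compact at one non-isolated point and nowhere else. The least density of such a space is the bounding number $\mathfrak b$.

*2020 Mathematics Subject Classification.* 49J52, 49J53, 46B26, 03E35.

*Key words and phrases.* Optimality conditions, set-valued mappings, metric regularity, normal stability, sequential normal compactness, Asplund spaces.

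**Introduction.** J.M. Borwein and H.M. Strojwas [3] introduced compactly epi-Lipschitzian sets. A. Jourani and L. Thibault [14] and A.D. Ioffe [12] showed how this property keeps approximate multipliers from vanishing in the weak-star limit. By its definition, it passes from a point to all nearby points. Two weaker conditions involve only sequences converging to one given point. They are the normal stability of B. El Abdouni and L. Thibault [5] and the sequential normal compactness (SNC) used throughout the book of B.S. Mordukhovich [16].

The paper [5] concerns the problem

$$(P)\qquad \text{Minimize } F(x)\quad\text{subject to } x\in S \text{ and } G(x)\cap D\neq\emptyset .$$

Here $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$ are pseudo-Lipschitzian mappings with closed graphs between Banach spaces, $S$ and $D$ are closed, and $Y$ is ordered by a convex set $K$ with nonempty interior. Let $x$ be a weak local Pareto solution with value $y$, and let $D$ be normally stable at $z\in G(x)\cap D$. Corollary 3.9 of [5] then yields a nonzero pair $(y^*,z^*)$ such that

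$$y^*\ge 0 \text{ on } K,\qquad z^*\in N(z;D),\qquad 0\in D_A^*F(x,y)(y^*)+D_A^*G(x,z)(z^*)+N(x;S). \tag{0.1}$$

(When the qualification condition of that corollary fails, one takes $y^*=0$.)

M. Fabian and B.S. Mordukhovich [7] compared SNC with its analogue for nets. The two agree in weakly compactly generated spaces, but may differ in Asplund spaces. This does not settle whether the sequential conditions have any consequence away from the reference point. We know of no earlier answer to that question.

We determine here when the result of [5] extends from a point of normal stability to a neighborhood of it. The only obstruction is a configuration of weak-star null sequences in $Z^*$, which we call a fan (Theorem 3.2). Fans do not occur if $Z$ has density less than $\mathfrak d$, or if $Z=L^\infty[0,1]$. They do occur for $\ell_1(\mathfrak d)$ and for the space of measures on $[0,1]$. In $\ell_1(\mathfrak c)$ the failure is complete: for a problem with linear $F$ and $G$ and two variables, the solutions admitting multipliers can form any prescribed subset of a segment of solutions (Theorem 3.4).

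For Asplund spaces the two sequential conditions behave differently. A closed set can be SNC at just one non-isolated point, and the least density at which this happens is $\mathfrak b$ (Theorem 5.2). On the other hand, ZFC does not decide whether normal stability in an Asplund space always gives (0.1) at nearby points (Theorem 5.5).

Proposition 2.2 follows the proof of Theorem 2.4 in [5]. Our conditions on $Z^*$ are variants of the sequential fan and of the property $\alpha_4$ of A.V. Arhangel'skii [1]. The role of $\mathfrak b$ and $\mathfrak d$ in such diagonal arguments is classical in topology (see P. Nyikos [18]). The Asplund spaces of Section 5 are of the types constructed in [8] and [13].

**1. Preliminaries.** All spaces are real Banach spaces, products carry the sum norm, and $\mathbb N=\{1,2,\dots\}$. The sets $S$ and $D$ and the graphs of $F$ and $G$ are always closed. Closures, limits and cluster points in dual spaces refer to the weak-star topology unless a norm is displayed.

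We denote by $\partial_A$ the approximate subdifferential of Ioffe [11]. For locally Lipschitz functions it contains $0$ at a local minimum, satisfies the sum rule, and has a norm$\times$weak-star closed graph. It is the usual subdifferential for convex functions, and its closed convex hull is the Clarke subdifferential. As in [5], we put $N(z;D):=\mathbb R_+\partial_Ad(z;D)$ and

$$x^*\in D_A^*G(x,z)(z^*)\iff (x^*,-z^*)\in N(x,z;Gr\,G).$$

For $z\in D$ let $d_D^-(z;v):=\liminf_{t\downarrow0}t^{-1}d(z+tv;D)$. With $L$ ranging over the finite dimensional subspaces of $Z$, one has (see [11] and [5, Section 1])

$$\partial_Ad(z;D)=\bigcap_L\ \limsup_{\varepsilon\downarrow0,\ D\ni z'\to z}\{z^*:\langle z^*,v\rangle\le d_D^-(z';v)+\varepsilon\|v\|\ \text{ for all } v\in L\}. \tag{1.1}$$

Following [5], $D$ is *normally stable* at $\bar z\in D$ if $0$ is not a cluster point of any sequence $z_n^*\in\partial_Ad(z_n;D)$ with $D\ni z_n\to\bar z$ and $\liminf\|z_n^*\|>0$. The mapping $G$ is *partially uniformly normally stable* at $(\bar x,\bar z)$ if the same holds for the second components of sequences $(x_n^*,z_n^*)\in\partial_Ad(x_n,z_n;Gr\,G)$ with $Gr\,G\ni(x_n,z_n)\to(\bar x,\bar z)$. Requiring the norms to converge gives the same notions, since these subdifferentials are star-shaped about $0$.

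The mapping $G$ is *$\gamma$-pseudo-Lipschitzian* around $(x,z)\in Gr\,G$ if $d(w;G(x''))\le\gamma\|x'-x''\|$ for all $x',x''$ near $x$ and all $w\in G(x')$ near $z$. It is *metrically regular relatively to $S\times D$* around $(x,z)\in Gr\,G\cap(S\times D)$ if there is $c$ such that

$$d(x',z';Gr\,G\cap(S\times D))\le c\,d(z';G(x'))\quad\text{for all }(x',z')\in S\times D\text{ near }(x,z).$$

Let $K\subset Y$ be convex, with $\operatorname{int}K\ne\emptyset$ and $0\in K\setminus\operatorname{int}K$. A feasible point $x$ *solves $(P)$ locally in* $y\in F(x)$ if $F(x')\cap(y-\operatorname{int}K)=\emptyset$ for all feasible $x'$ near $x$. If moreover $z\in G(x)\cap D$, and $F$ and $G$ are pseudo-Lipschitzian around $(x,y)$ and $(x,z)$, we call $(x,y,z)$ an *optimal triple*. We say that *the multiplier rule holds for $D$ at $z$* if, whatever $X,Y,K,S,F,G$ are, every optimal triple $(x,y,z)$ admits a nonzero pair satisfying (0.1).

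Three results of [5] will be used.

* (Theorem 3.7.) If $(x,y,z)$ is an optimal triple and $G$ is metrically regular around $(x,z)$ relatively to $S\times D$, then (0.1) holds with $y^*\ne0$.
* (Proposition 2.2.) Put $A:=\{(x',w,z'):x'\in S,\ w\in G(x'),\ z'\in D\}$. If this metric regularity fails at $(x,z)$, there are $s_n\to0^+$ and $A\ni\zeta_n=(x_n,w_n,z_n)\to(x,z,z)$ such that $w_n\neq z_n$ and $\zeta_n$ minimizes over $A$ the function
$$\varphi_n(x',w,z'):=\|w-z'\|+s_n\|(x',w,z')-\zeta_n\|.$$
* (Proposition 2.6, in a special case.) If $G$ is $\gamma$-pseudo-Lipschitzian around $(x,z)\in Gr\,G\cap(S\times D)$, then near $(x,z,z)$
$$d(x',w,z';A)\le(1+\gamma)[d(x',w;Gr\,G)+d(x';S)]+d(z';D). \tag{1.2}$$

The cardinal $\mathfrak d$ is the least size of a subset of $\mathbb N^{\mathbb N}$ which is cofinal for the pointwise order. The cardinal $\mathfrak b$ is the least size of a subset which is unbounded for eventual domination. One has $\aleph_1\le\mathfrak b\le\mathfrak d\le\mathfrak c$ (see [2]).

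The normals to our examples will be estimated with the following lemma.

**Lemma 1.1.** *Let $z\in D$. Assume that for each $z'\in D$ near $z$ there are $p_{z'}\in\mathbb B_{Z^*}$ and $\eta_{z'}\in[0,1]$ such that*

$$d_D^-(z';v)\le2|\langle p_{z'},v\rangle|+\eta_{z'}\|v\|\quad\text{for all }v\in Z. \tag{1.3}$$

*Then for each $z^*\in\partial_Ad(z;D)$ there is a net $z_\nu\to z$ in $D$ such that $(p_{z_\nu},\eta_{z_\nu})$ has a limit $(p,\eta)$, and $\|z^*-\lambda p\|\le\eta$ for some $\lambda\in[-2,2]$.*

*Proof.* Let $V\subset Z$ be finite and $\delta>0$. By (1.1) there is $z'\in D$ with $\|z'-z\|<\delta$ and $\langle z^*,v\rangle\le d_D^-(z';v)+\delta$ for $v\in V$. These points form a net indexed by $(V,\delta)$. Along a subnet, $(p_{z'},\eta_{z'})$ converges to some $(p,\eta)$. Hence $\langle z^*,v\rangle\le2|\langle p,v\rangle|+\eta\|v\|$ for all $v$. The right side is the support function of the weak-star compact convex set $[-2,2]p+\eta\mathbb B_{Z^*}$, which therefore contains $z^*$. □

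**2. Multiplier rules at nearby points.** We begin by recording what the argument of [5] gives when no stability is assumed.

**Definition 2.1.** A point $(x,z)\in Gr\,G\cap(S\times D)$ is *exceptional* for $(G,S,D)$ if $G$ is pseudo-Lipschitzian around it, if

$$0\notin D_A^*G(x,z)(z^*)+N(x;S)\quad\text{for all nonzero }z^*\in N(z;D), \tag{2.1}$$

and if nevertheless $G$ is not metrically regular around $(x,z)$ relatively to $S\times D$.

If $(x,y,z)$ is an optimal triple and $(x,z)$ is not exceptional, then (0.1) has a nonzero solution. Indeed, either Theorem 3.7 of [5] applies, or (2.1) fails and one can take $y^*=0$.

**Proposition 2.2.** *Let $(x,z)$ be exceptional, let $G$ be $\gamma$-pseudo-Lipschitzian around it, and put $\beta:=2(1+\gamma)$. Then there are unit vectors $u_n^*\to0$ in $Z^*$, points $D\ni z_n\to z$ and $Gr\,G\ni(x_n,w_n)\to(x,z)$, and elements $z_n^*\in\partial_Ad(z_n;D)$ and $(x_n^*,w_n^*)\in\partial_Ad(x_n,w_n;Gr\,G)$ such that*

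$$\|u_n^*-2z_n^*\|\to0\quad\text{and}\quad\|u_n^*+\beta w_n^*\|\to0 .$$

*Proof.* Take $\zeta_n$ and $\varphi_n$ as in Section 1. For large $n$ the function $\varphi_n$ is $2$-Lipschitz. By exact penalization [4, Proposition 2.4.3] and (1.2), $\zeta_n$ is an unconstrained local minimizer of

$$\varphi_n(x',w,z')+\beta d(x',w;Gr\,G)+\beta d(x';S)+2d(z';D).$$

Since $w_n\ne z_n$, the sum rule gives a unit vector $u_n^*$, elements $z_n^*$ and $(x_n^*,w_n^*)$ of the stated subdifferentials, and $a_n^*\in\partial_Ad(x_n;S)$ with

$$\|x_n^*+a_n^*\|\le s_n,\qquad\|u_n^*+\beta w_n^*\|\le s_n,\qquad\|u_n^*-2z_n^*\|\le s_n .$$

All these sequences are bounded. Let $u^*$ be a cluster point of $(u_n^*)$. Passing to a subnet, we find $x^*$ such that

$$u^*\in N(z;D),\qquad(\beta x^*,-u^*)\in N(x,z;Gr\,G),\qquad-\beta x^*\in N(x;S).$$

So $u^*=0$ by (2.1). By compactness, $u_n^*\to0$. □

In particular, the multiplier rule holds wherever $D$ is normally stable. To reach nearby points we must combine countably many null sequences.

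**Definition 2.3.** Let $(e_{k,n}^*)_{k,n\in\mathbb N}$ be unit vectors of $Z^*$ such that each *branch* $(e_{k,n}^*)_n$ converges to $0$. They form a *fan* if

$$0\notin\operatorname{cl}\{e_{k,n}^*:k\in\mathbb N,\ n\le f(k)\}\quad\text{for every }f\in\mathbb N^{\mathbb N}.$$

They form a *weak fan* if no sequence $(e_{k_j,n_j}^*)_j$ with $k_j\to\infty$ converges to $0$.

Every fan is a weak fan. Note also that $0$ lies in the closure of a sequence of unit vectors if and only if it is a cluster point of that sequence.

**Theorem 2.4.** *Assume that $Z^*$ contains no fan.*

i) *If $D$ is normally stable at $\bar z$, there is a neighborhood $U$ of $\bar z$ such that no point $(x,z)$ with $z\in U$ is exceptional, whatever $X$, $G$ and $S$ are. In particular, the multiplier rule holds for $D$ at every point of $D\cap U$.*

ii) *If $G$ is pseudo-Lipschitzian around $(\bar x,\bar z)$ and partially uniformly normally stable there, then some neighborhood of $(\bar x,\bar z)$ contains no exceptional point, whatever $S$ and $D$ are.*

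*Proof.* Suppose that i) fails. Then there are points $b_k\to\bar z$, each of which is the second component of an exceptional point for some data. Proposition 2.2 provides $u_{k,n}^*$, $z_{k,n}$ and $z_{k,n}^*$. After deleting finitely many terms for each $k$, we have

$$\|z_{k,n}-b_k\|\le1/k\quad\text{and}\quad\|u_{k,n}^*-2z_{k,n}^*\|\le1/k .$$

As $(u_{k,n}^*)$ is not a fan, there is $f$ with $0\in\operatorname{cl}\{u_{k,n}^*:n\le f(k)\}$. Arrange the pairs with $n\le f(k)$ in a sequence. Along it $k\to\infty$, so $z_{k,n}\to\bar z$ and $\|z_{k,n}^*\|\to1/2$, while $0$ is a cluster point of $(z_{k,n}^*)$. This contradicts normal stability.

For ii), the same $\gamma$, and hence the same $\beta$, serves at all points of $Gr\,G$ near $(\bar x,\bar z)$. The argument then applies with $(x_{k,n},w_{k,n})$ and $-\beta w_{k,n}^*$ in place of $z_{k,n}$ and $2z_{k,n}^*$. □

**Proposition 2.5.** *The space $Z^*$ contains no fan in each of the following cases:*

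i) *the density of $Z$ is less than $\mathfrak d$;*

ii) *countable subsets of $\mathbb B_{Z^*}$ have metrizable closures, as happens when $Z$ is weakly compactly generated;*

iii) *$Z=L^\infty(\mu)$ for a $\sigma$-finite measure $\mu$.*

*Proof.* Let $(e_{k,n}^*)$ be unit vectors with null branches. For finite $V\subset Z$ put $O_V:=\{z^*\in\mathbb B_{Z^*}:|\langle z^*,v\rangle|<1\text{ for }v\in V\}$.

i) Let $\Delta\subset Z$ be dense and of size less than $\mathfrak d$. The sets $O_V$ with $V\subset\Delta$ form a base at $0$ in $\mathbb B_{Z^*}$. Choose $h_V\in\mathbb N^{\mathbb N}$ with $e^*_{k,h_V(k)}\in O_V$ for all $k$. The functions $h_V$ are not cofinal, so there is $f$ which exceeds each of them at some $k$. Then $\{e_{k,n}^*:n\le f(k)\}$ meets every such $O_V$.

ii) Choose $f(k)$ so that $e^*_{k,f(k)}$ is within $1/k$ of $0$ for a metric on the closure of the family.

iii) By Grothendieck's theorem [9], each branch is weakly null in the $L^1$-space $Z^*$. By the theorems of Szlenk [20] and of Erdős and Magidor [6], the $k$-th branch has a subsequence $(w_j^*)$ all of whose subsequences have arithmetic means tending to $0$ in norm.

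There is then $N_k$ such that, for each $v\in k\mathbb B_Z$, fewer than $N_k$ indices satisfy $|\langle w_j^*,v\rangle|\ge1$. Otherwise there would be finite sets $J$, arbitrarily large and arbitrarily far out, with $\|\sum_{j\in J}w_j^*\|\ge|J|/k$. Joining such sets of rapidly increasing size would give a subsequence whose means do not tend to $0$.

Choose $f(k)$ so that the first $kN_k$ terms $w_j^*$ occur among the $e^*_{k,n}$ with $n\le f(k)$. If $V\subset k\mathbb B_Z$ and $|V|\le k$, one of these terms belongs to $O_V$. Every finite $V$ meets these conditions for large $k$. □

REMARK. Theorem 2.4 covers sets which are not compactly epi-Lipschitzian. Let $Z$ consist of the continuous, eventually zero functions on $[0,\omega_1[$, and let $D$ be its positive cone (compare [7]). Countably many functionals are supported in one interval $[0,\alpha]$ with $\alpha<\omega_1$, so ii) applies. Testing on the indicator of that interval shows that $D$ is normally stable. However, the net $(-\delta_\alpha)$ of unit normals at $0$ converges to $0$, which is impossible for a compactly epi-Lipschitzian set [12, 14].

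**3. Failure of the multiplier rule.** We now prove the converse of Theorem 2.4 i). The set used is the closure of a union of convex bodies tangent to a finite dimensional subspace.

**Lemma 3.1.** *Let $Q$ be a nonempty bounded subset of a finite dimensional subspace $E\subset Z$, let $\Sigma\subset\operatorname{cl}Q\setminus Q$, and let $(e_q^*)_{q\in Q}$ be unit functionals vanishing on $E$. Assume that*

a) *for each $b\in\Sigma$, $e_q^*\to0$ as $q\to b$;*

b) *if $J\subset Q$ and $\Sigma\cap\operatorname{cl}J=\emptyset$, then $0\notin\operatorname{cl}\{e_q^*:q\in J\}$.*

*Then there is a closed set $D\subset Z$ with $D\cap E=\operatorname{cl}Q$ which is normally stable at every point of $\operatorname{cl}Q\setminus\Sigma$ and satisfies $\partial_Ad(b;D)=\{0\}$ for every $b\in\Sigma$.*

*Proof.* Let $\Gamma$ be the closure of $\{(q,e_q^*):q\in Q\}$ in $E\times\mathbb B_{Z^*}$. It is compact. Put

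$$\psi(z):=\inf_{q\in Q}\big(\|z-q\|^2-\langle e_q^*,z\rangle\big)=\min_{(q,p)\in\Gamma}\big(\|z-q\|^2-\langle p,z\rangle\big),\qquad D:=\{\psi\le0\}.$$

The function $\psi$ is locally Lipschitz and equals $d(\cdot;Q)^2$ on $E$. So $D$ is closed and $D\cap E=\operatorname{cl}Q$.

We first show that

$$d(z;D)\le2\psi^+(z)\quad\text{on the open set }O:=\{z:d(z;E)+\psi^+(z)<1/256\}. \tag{3.1}$$

Let $z\in O\setminus D$. Take $q\in Q$ such that $t:=\|z-q\|^2-\langle e_q^*,z\rangle$ satisfies $t+d(z;E)<1/256$. Then $t>0$ and $\|z-q\|<1/16$. For a unit vector $u$ with $\langle e_q^*,u\rangle\ge3/4$ we get

$$\psi(z+2tu)\le t+4t\|z-q\|+4t^2-\tfrac32t\le0 .$$

Thus $d(z;D)\le2t$. As $t$ can be taken arbitrarily close to $\psi(z)$, (3.1) follows.

For $z\in D\cap O$ choose $(q_z,p_z)\in\Gamma$ with $\|z-q_z\|^2\le\langle p_z,z\rangle$. Since $p_z$ vanishes on $E$, we have $\|z-q_z\|^2\le d(z;E)$. Moreover, for $t>0$,

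$$\psi(z+tv)\le2t\|z-q_z\|\,\|v\|+t^2\|v\|^2-t\langle p_z,v\rangle .$$

By (3.1), inequality (1.3) holds with $\eta_z=4d(z;E)^{1/2}$. Lemma 1.1 and the compactness of $\Gamma$ now give, for $z\in D\cap O$ and $z^*\in\partial_Ad(z;D)$, a pair $(q,p)\in\Gamma$ and $\lambda\in[-2,2]$ with

$$\|z-q\|\le d(z;E)^{1/2},\qquad\|z^*-\lambda p\|\le4d(z;E)^{1/2}. \tag{3.2}$$

For $z=b\in\Sigma$ this forces $q=b$. Hence $p=0$ by a), and $z^*=0$.

Now let $b\in\operatorname{cl}Q\setminus\Sigma$, $D\ni z_j\to b$ and $z_j^*\in\partial_Ad(z_j;D)$ with $\liminf\|z_j^*\|>0$. Take $q_j,p_j,\lambda_j$ from (3.2). Then $q_j\to b$ and $\|z_j^*-\lambda_jp_j\|\to0$. Discarding finitely many terms, we have $p_j\neq0$ and $\inf|\lambda_j|>0$. Choose $v_j$ with $\langle p_j,v_j\rangle>1$ and put

$$J_j:=\{q\in Q:\|q-q_j\|<1/j,\ \langle e_q^*,v_j\rangle>1\}.$$

Then $p_j\in\operatorname{cl}\{e_q^*:q\in J_j\}$, and $\operatorname{cl}J_j$ misses $\Sigma$ by a). The closure of $\bigcup_jJ_j$ is contained in $\{b\}\cup\bigcup_j\operatorname{cl}J_j$, so it misses $\Sigma$ as well. By b), $0\notin\operatorname{cl}\{p_j\}$. Therefore $0$ is not a cluster point of $(z_j^*)$. □

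**Theorem 3.2.** *For a Banach space $Z$ the following are equivalent.*

i) *$Z^*$ contains no fan.*

ii) *If a closed set $D\subset Z$ is normally stable at $\bar z$, then the multiplier rule holds for $D$ at all its points near $\bar z$.*

iii) *If a closed set $D\subset Z$ is normally stable at $0$ and $a\in Z$, then every local solution $x$, sufficiently near $0$, of*

$$\text{Minimize }x\in\mathbb R\quad\text{subject to }xa\in D$$

*admits a nonzero pair $(y^*,z^*)$ such that $y^*\ge0$, $z^*$ is a Clarke normal to $D$ at $xa$, and $y^*+\langle z^*,a\rangle=0$.*

*Proof.* Theorem 2.4 shows that i) implies ii). Taking $F(x)=\{x\}$, $G(x)=\{xa\}$, $S=\mathbb R$ and $K=\mathbb R_+$ shows that ii) implies iii).

Suppose that $(e_{k,n}^*)$ is a fan. Take unit vectors $a$ and $a^*$ with $\langle a^*,a\rangle=1$. Deleting finitely many terms of each branch, we may assume $|\langle e_{k,n}^*,a\rangle|\le1/(2k)$. Subtract $\langle e_{k,n}^*,a\rangle a^*$ from $e_{k,n}^*$ and normalize. The change has norm at most $2|\langle e_{k,n}^*,a\rangle|$, which tends to $0$ along each branch and along each set $\{n\le f(k)\}$. We thus obtain a fan, denoted in the same way, which vanishes on $E:=\mathbb Ra$.

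Attach $e_{k,n}^*$ to the point $2^{-k}(1+2^{-n})a$. Let $Q$ be the set of these points and let $\Sigma:=\{2^{-k}a:k\in\mathbb N\}$. Condition a) of Lemma 3.1 holds because the branches are null. Condition b) holds because a subset of $Q$ whose closure misses $\Sigma$ uses only finitely many terms of each branch.

The resulting set $D$ is normally stable at $0$. Since $D\cap E=\operatorname{cl}Q$, each $x=2^{-k}$ is a local solution of the problem in iii). The Clarke normal cone to $D$ at $2^{-k}a$ is $\{0\}$. So $z^*=0$ and then $y^*=0$, and iii) fails. □

The points $(2^{-k},2^{-k}a)$ above are necessarily exceptional. Thus the coderivative criterion for relative metric regularity fails there too.

**Corollary 3.3.** *The least density of a Banach space in which assertion ii) of Theorem 3.2 fails is $\mathfrak d$. The assertion holds in $\ell_1(I)$ if and only if $|I|<\mathfrak d$. It fails in the space of finite signed Borel measures on $[0,1]$.*

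*Proof.* By Proposition 2.5 it suffices to produce fans. If $|I|\ge\mathfrak d$, take a pointwise cofinal family $(f_i)_{i\in I}$ in $\mathbb N^{\mathbb N}$. Let $e_{k,n}^*\in\ell_\infty(I)$ be the indicator of $\{i:n\le f_i(k)\}$. These are unit vectors, and each branch tends to $0$ pointwise, hence weak-star. If $f\le f_i$, all $e_{k,n}^*$ with $n\le f(k)$ take the value $1$ on the $i$-th basis vector. So we have a fan. For the space of measures, compose a fan for $\ell_1([0,1])$ with the projection onto the atomic part. □

The next theorem shows that the set of solutions admitting multipliers need not even be measurable.

**Theorem 3.4.** *Let $T$ be any subset of $[0,1]$, and identify $\mathbb R^2$ with a coordinate plane of $Z=\ell_1(\mathfrak c)$. There is a closed set $D\subset Z$ such that the problem*

$$\text{Minimize }x_2\quad\text{subject to }x=(x_1,x_2)\in D,\ x\in\mathbb R^2,$$

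*has $[0,1]\times\{0\}$ as its set of global solutions, and:*

i) *for $s\in T$, $D$ is normally stable at $(s,0)$, so (0.1) has a nonzero solution there;*

ii) *for $s\in[0,1]\setminus T$, (0.1) has no nonzero solution at $(s,0)$, even with Clarke normal cones.*

*Proof.* Put

$$Q:=\{(j/n,1/n):n\in\mathbb N,\ j=0,\dots,n\} \tag{3.3}$$

and $\Sigma:=([0,1]\setminus T)\times\{0\}$. Then $\operatorname{cl}Q=Q\cup([0,1]\times\{0\})$. Write $Z=\mathbb R^2\times\ell_1(I)$, where $I$ is the set of all subsets of $Q$. Let $e_q^*$ vanish on $\mathbb R^2$. Let its value on the basis vector indexed by $J$ be $1$ if $q\in J$ and $\Sigma\cap\operatorname{cl}J=\emptyset$, and $0$ otherwise.

Taking $J=\{q\}$ shows that $\|e_q^*\|=1$. For $b\in\Sigma$, each coordinate of $e_q^*$ vanishes for $q$ near $b$, which gives a). The basis vector indexed by $J$ gives b). Lemma 3.1 now provides $D$. At a point of $\Sigma$ the normal cone is $\{0\}$, so (0.1) forces $z^*=0$ and $y^*=0$. □

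**4. Sets which are stable at one point only.** The preceding sets are still normally stable at many points. A different construction removes all of these points but one, and applies to SNC as well.

A functional $z^*$ is a *Fréchet normal* to $D$ at $z$ if $\langle z^*,z'-z\rangle\le o(\|z'-z\|)$ for $z'\in D$. A unit Fréchet normal satisfies $\langle z^*,v\rangle\le d_D^-(z;v)$ for all $v$. A closed subset $D$ of an Asplund space is *SNC* at $\bar z$ if no sequence of unit Fréchet normals, taken at points of $D$ tending to $\bar z$, converges to $0$. In an Asplund space, the points having a nonzero Fréchet normal are dense in the boundary of $D$ (see [16, Chapter 2]).

A *lens* with center $a$, radius $r>0$, unit direction $e^*$ and thickness $\theta\in\,]0,1/4]$ is the set

$$\Lambda:=\{z:\chi(z)>0\},\qquad\chi(z):=\theta r-|\langle e^*,z-a\rangle|-\theta\|z-a\|.$$

It is open and convex, and lies in $a+r\mathbb B_Z$.

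**Lemma 4.1.** *Let $D$ be the complement of a union of lenses with pairwise disjoint closures. For $z\in D$ put $(p_z,\eta_z):=(e^*,2\theta)$ if $z$ is on the boundary of a lens with direction $e^*$ and thickness $\theta$. Put $(p_z,\eta_z):=(0,0)$ otherwise.*

i) *Inequality (1.3) holds on $D$. In particular, every unit Fréchet normal at $z$ is within $\eta_z$ of $[-2,2]p_z$.*

ii) *For each lens, with center $a$ and radius $r$, there are $z\in D$ with $\|z-a\|<2r$ and $z^*\in\partial_Ad(z;D)$ with $\|z^*\|\ge1/3$. If $Z$ is Asplund, there is also a point $z\in D$ with $\|z-a\|<2r$ having a unit Fréchet normal.*

*Proof.* i) The boundary of each lens lies in $D$. Take a unit vector $u$ with $\langle e^*,u\rangle\ge3/4$. Starting at $w\in\Lambda$, the function $\chi$ decreases at rate at least $1/2$ in one of the directions $\pm u$. Hence $d(w;D)\le2\chi(w)$.

Let $z\in D$ and $v\in Z$. If $z+tv\in D$ for arbitrarily small $t>0$, then $d_D^-(z;v)=0$. Otherwise, by connectedness, $z+tv$ lies in a single lens for all small $t>0$. Then $z$ is on its boundary, and

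$$d(z+tv;D)\le2\chi(z+tv)\le2t\big(|\langle e^*,v\rangle|+\theta\|v\|\big).$$

The last assertion of i) follows by separation, as in Lemma 1.1.

ii) Apply Ekeland's principle, starting at a boundary point of the lens. It gives $z\in D$ with $\|z-a\|\le r$ which minimizes $\|\cdot-a\|+\frac12\|\cdot-z\|$ over $D$. Since $z\ne a$, penalization and the sum rule show that $\frac32\partial_Ad(z;D)$ contains a point within $1/2$ of the unit sphere. The assertion for Asplund spaces follows from the density result recalled above. □

**Theorem 4.2.** *Let $(e_{k,n}^*)$ be a weak fan in $Z^*$. There is a closed set $D\subset Z$, having $0$ as a non-isolated point, such that:*

i) *if $(e_{k,n}^*)$ is a fan, $D$ is normally stable at $0$ and at no other point;*

ii) *if $Z$ is Asplund, $D$ is SNC at $0$ and at no other point.*

*Proof.* Put $r_n:=2^{-n}$ and $H_0:=\{0\}$. Given $H_{n-1}$, choose a maximal subset $A_n$ of $\{a:d(a;H_{n-1})\ge4r_n\}$ whose points are at mutual distance at least $4r_n$. At each $a\in A_n$ place a lens of *generation* $n$, with radius $r_n$, thickness $1/(4n)$ and direction $e^*_{k(a),n}$, where $k(a):=\lceil1/\|a\|\rceil$. Let $H_n$ be the union of $H_{n-1}$ and the closures of these lenses.

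Let $D$ be the complement of all the open lenses. Distinct lenses of generation at most $n$ are at distance at least $2r_n$, so Lemma 4.1 applies. No closed lens contains $0$. By connectedness, every ray from $0$ therefore meets $D\setminus\{0\}$ arbitrarily near $0$.

If $z$ belongs to the closed lens centered at $a\in A_n$, then

$$\tfrac34\|a\|\le\|z\|\le\tfrac54\|a\|\quad\text{and}\quad\|z\|\ge3r_n .$$

So $k(a)$ and $n$ both tend to infinity as $z\to0$, whereas $k(a)$ stays bounded near any nonzero point.

Fix $z\in D\setminus\{0\}$. For every $m$, some neighborhood of $z$ meets no closed lens of generation at most $m$, except possibly one containing $z$. As the branches are null, the only possible cluster points of $(p_{z'},\eta_{z'})$ for $z'\to z$ are $(p_z,\eta_z)$ and $(0,0)$. By Lemma 1.1,

$$\partial_Ad(z;D)\subset[-2,2]p_z+\eta_z\mathbb B_{Z^*}. \tag{4.1}$$

*The points $b\in D\setminus\{0\}$.* Every neighborhood of $b$ meets lenses of arbitrarily high generation. Otherwise some neighborhood would miss $0$ and meet at most one closed lens. Since $b$ is not interior to that lens, there would be a ball disjoint from every $H_n$. Its center could be added to $A_n$ for large $n$, contrary to maximality.

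Hence there are $a_j\in A_{n_j}$ with $a_j\to b$ and $n_j\to\infty$. Take $z_j$ and $z_j^*$ from Lemma 4.1 ii). By (4.1), $z_j$ lies on the boundary of a lens. Its generation is at least $n_j$, because $\|z_j-a_j\|<2r_{n_j}$. It follows that $p_{z_j}\to0$ and $\eta_{z_j}\to0$, so $z_j^*\to0$. Thus $D$ is not normally stable at $b$. If $Z$ is Asplund, the same argument with unit Fréchet normals shows that $D$ is not SNC at $b$.

*The origin in case ii).* By Lemma 4.1 i), unit Fréchet normals at points tending to $0$ have the form $\lambda_je^*_{k_j,n_j}$ up to an error tending to $0$ in norm. Here $k_j\to\infty$ and $|\lambda_j|\to1$. Such a sequence does not converge to $0$.

*The origin in case i).* Let $D\ni z_j\to0$ and $z_j^*\in\partial_Ad(z_j;D)$ with $\liminf\|z_j^*\|>0$. Use (4.1) when $z_j\neq0$ and Lemma 1.1 when $z_j=0$. We find $k_j\to\infty$, $\lambda_j\in[-2,2]$ and

$$p_j\in\operatorname{cl}\{e_{k,n}^*:k\ge k_j,\ n\in\mathbb N\}\quad\text{with}\quad\|z_j^*-\lambda_jp_j\|\to0 .$$

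We may assume $p_j\ne0$ and $\inf|\lambda_j|>0$. Choose $v_j$ with $\langle p_j,v_j\rangle>1$ and put

$$J:=\bigcup_j\{(k,n):k\ge k_j,\ \langle e_{k,n}^*,v_j\rangle>1\}.$$

For each $k$, only finitely many pairs $(k,n)$ belong to $J$. So the closure of $\{e_{k,n}^*:(k,n)\in J\}$ does not contain $0$. It contains every $p_j$, and hence $0$ is not a cluster point of $(z_j^*)$. □

**Corollary 4.3.** *Let $Z$ be Asplund. If $Z^*$ contains no weak fan, the SNC points of every closed set $D\subset Z$ form a relatively open subset of $D$. Otherwise some closed set is SNC at one non-isolated point and nowhere else.*

*Proof.* Suppose that $D$ is SNC at $\bar z$ but not at points $b_k\to\bar z$. For each $k$ choose a null sequence of unit Fréchet normals at points within $1/k$ of $b_k$. By the SNC property at $\bar z$, these sequences form a weak fan. The second assertion is Theorem 4.2 ii). □

**5. The Asplund case.** It remains to decide whether the dual of an Asplund space can contain a weak fan or a fan. We use the following facts (see [17]). The spaces $c_0(I)$ and $C[0,\alpha]$, for any set $I$ and ordinal $\alpha$, are Asplund, and so are their closed subspaces. A space is Asplund if some closed subspace and the corresponding quotient are Asplund.

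**Proposition 5.1.** *There is an Asplund space of density $\mathfrak b$ whose dual contains a weak fan. If $\mathfrak b=\mathfrak d$, it can be chosen so that its dual contains a fan.*

*Proof.* There is an unbounded family $(f_\alpha)_{\alpha<\mathfrak b}$ of nondecreasing functions such that $f_\alpha<f_\beta$ eventually whenever $\alpha<\beta$. If $\mathfrak b=\mathfrak d$, it can be chosen cofinal for eventual domination (see [2]). Let $\chi_\alpha$ be the indicator of $\{(k,n):n\le f_\alpha(k)\}$. Let $Z$ be the closed span of $c_0(\mathbb N^2)$ and the $\chi_\alpha$ in $\ell_\infty(\mathbb N^2)$. Its density is $\mathfrak b$.

For $\alpha_1<\dots<\alpha_m$, the norm of $\sum c_i\chi_{\alpha_i}$ modulo $c_0(\mathbb N^2)$ is $\max_j|\sum_{i\ge j}c_i|$. So the assignment $\chi_\alpha\mapsto1_{[0,\alpha]}$ embeds $Z/c_0(\mathbb N^2)$ isometrically in $C[0,\mathfrak b]$. Hence $Z$ is Asplund.

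The evaluations $e_{k,n}^*$ are unit functionals with null branches. Let $(k_j)$ be strictly increasing and $(n_j)$ arbitrary. Put $h(k):=n_j$ for the least $j$ with $k_j\ge k$. Some $f_\alpha$ exceeds $h$ infinitely often. As $f_\alpha$ is nondecreasing, $\langle e^*_{k_j,n_j},\chi_\alpha\rangle=1$ for infinitely many $j$. Thus we have a weak fan.

If the family is cofinal and $f\in\mathbb N^{\mathbb N}$, some finite modification of some $\chi_\alpha$ equals $1$ on $\{n\le f(k)\}$. Thus we have a fan. □

**Theorem 5.2.** *In an Asplund space of density less than $\mathfrak b$, a closed set which is SNC at a point is SNC at all its nearby points. There is an Asplund space of density $\mathfrak b$ containing a closed set which is SNC at one non-isolated point and nowhere else.*

*Proof.* By Corollary 4.3 and Proposition 5.1, it suffices to exclude weak fans when $Z$ has a dense subset $\Delta$ of size less than $\mathfrak b$. Let $(e^*_{k,n})$ be unit vectors with null branches. For $v\in\Delta$ choose $h_v$ such that $|\langle e_{k,n}^*,v\rangle|\le1/k$ for $n\ge h_v(k)$. Some $f$ eventually dominates every $h_v$. Then $e^*_{k,f(k)}\to0$. □

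Theorem 3.4 has the following counterpart.

**Theorem 5.3.** *For every $T\subset[0,1]$ there are an Asplund space $Z$, a unit vector $a$ and a closed set $D\supset[0,1]a$ such that, for $s\in[0,1]$, $D$ is SNC at $sa$ if and only if $s\in T$.*

*Proof.* Take $Q$ from (3.3). Let $\mathcal A$ be a maximal family of infinite subsets of $Q$ with pairwise finite intersections, each converging to a point of $T\times\{0\}$. Let $W$ be the closed span in $\ell_\infty(Q)$ of $c_0(Q)$ and the indicators of the members of $\mathcal A$. Since $W/c_0(Q)$ is isometric to $c_0(\mathcal A)$, the space $Z:=\mathbb R^2\times W$ is Asplund. Let $a:=((1,0),0)$, and let $e_q^*$ be the evaluation of the second component at $q$.

Suppose that $Q\ni q_j\to(s,0)$. If $s\notin T$, the sequence eventually leaves each member of $\mathcal A$ and each finite set, so $e^*_{q_j}\to0$. If $s\in T$, it meets some member of $\mathcal A$ infinitely often by maximality, so $e^*_{q_j}\not\to0$.

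For $q=(j/n,1/n)$, place at $(q,0)$ a lens with direction $e_q^*$, thickness $1/(4n)$ and radius $\frac14d(q;\operatorname{cl}Q\setminus\{q\})$. The closed lenses are disjoint and miss $[0,1]a$. Let $D$ be the complement of the lenses. By Lemma 4.1, unit Fréchet normals occur only on their boundaries, and each boundary carries one. The distance from such a normal to $\{e_q^*,-e_q^*\}$ tends to $0$ as $n\to\infty$. The conclusion follows from the preceding paragraph. □

In contrast with Theorem 5.2, the second part of Proposition 5.1 needs some hypothesis beyond ZFC. By the *Cohen model* we mean the extension of a model $M$ of ZFC by $\aleph_2$ Cohen reals $c_\alpha\in\mathbb N^{\mathbb N}$, $\alpha<\omega_2$, added with finite conditions. Cardinals are preserved. For $I\subset\omega_2$ with $I\in M$, put $M_I:=M[(c_\alpha)_{\alpha\in I}]$. We need two standard facts [15, Chapter VIII].

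* Every function of $\mathbb N^{\mathbb N}$ in the extension lies in $M_I$ for some countable $I\in M$.
* Finitely many $c_\alpha$ with $\alpha\notin I$ are jointly generic over $M_I$. Consequently, for each $h\in\mathbb N^{\mathbb N}\cap M_I$, there is $k$ at which all of them exceed $h(k)$.

We also use the free set theorem [10]. It says that if $I_\alpha\subset\omega_2$ is countable for each $\alpha<\omega_2$, there is $\Omega\subset\omega_2$ of size $\aleph_2$ such that $\beta\notin I_\alpha$ for distinct $\alpha,\beta\in\Omega$.

**Proposition 5.4.** *In the Cohen model, every Banach space whose dual contains a fan has a subspace isomorphic to $\ell_1$.*

*Proof.* Let $(e_{k,n}^*)$ be a fan in $Z^*$. For each $\alpha<\omega_2$ there is a finite set $V_\alpha\subset Z$ such that $\sigma_\alpha(z^*):=\max_{v\in V_\alpha}|\langle z^*,v\rangle|$ satisfies

$$\sigma_\alpha(e_{k,n}^*)\ge1\quad\text{whenever }n\le c_\alpha(k).$$

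As the branches are null, there is $h_\alpha\in\mathbb N^{\mathbb N}$ such that

$$\sigma_\alpha(e_{k,n}^*)\le1/2\quad\text{whenever }n\ge h_\alpha(k).$$

Choose a countable $I_\alpha\in M$ with $h_\alpha\in M_{I_\alpha}$, and let $\Omega$ be given by the free set theorem.

Let $P,P'\subset\Omega$ be finite, nonempty and disjoint. The function $h:=\max_{\beta\in P'}h_\beta$ belongs to $M_I$, where $I:=\bigcup_{\beta\in P'}I_\beta$ is disjoint from $P$. So there is $k$ with $h(k)\le c_\alpha(k)$ for all $\alpha\in P$. The functional $z^*=e^*_{k,h(k)}$ satisfies

$$\sigma_\alpha(z^*)\ge1\ \text{ for }\alpha\in P,\qquad\sigma_\beta(z^*)\le1/2\ \text{ for }\beta\in P'. \tag{5.1}$$

Since $\Omega$ is uncountable, it contains distinct $\alpha_j$, $j\in\mathbb N$, such that the sets $V_{\alpha_j}$ have the same cardinality and lie in one ball. Suppose that $Z$ contains no copy of $\ell_1$. By Rosenthal's theorem [19], every bounded sequence in $Z$ has a weakly Cauchy subsequence. Applying it finitely many times, we may assume that $\sigma_{\alpha_j}(z^*)$ converges for every $z^*$.

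On the other hand, (5.1) and the compactness of $\mathbb B_{Z^*}$ give $z^*$ such that $\sigma_{\alpha_j}(z^*)\ge1$ for even $j$ and $\sigma_{\alpha_j}(z^*)\le1/2$ for odd $j$. This is a contradiction. □

**Theorem 5.5.** *Consider the following assertion: whenever a closed subset $D$ of an Asplund space is normally stable at a point, the multiplier rule holds for $D$ at all its nearby points.*

*This assertion is false if $\mathfrak b=\mathfrak d$, in particular under the continuum hypothesis. It is true in the Cohen model. Hence it is independent of ZFC, provided ZFC is consistent.*

*Proof.* The first part follows from Proposition 5.1 and Theorem 3.2. An Asplund space contains no copy of $\ell_1$, so the second follows from Proposition 5.4 and Theorem 2.4. □

We do not know whether $\mathfrak b<\mathfrak d$ alone implies the assertion of Theorem 5.5.
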